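\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}

\title{``When to update'' under label noise:\\
oracle-based guarantees and nearly matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheap labels are often wrong. One remedy is to update on selected examples and forget the others. We ask how many updates such a learner needs in order to keep its accuracy, and show that the answer is governed by the number of wrong labels.

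First, any online classifier that reports its prediction probabilities can be wrapped so that it makes slightly more than two updates per expected mistake, up to an additive constant. The factor two is optimal. A worst-case regret bound of the base learner is then charged on the updates only, so it becomes a small-loss bound.

Second, consider a binary class of VC dimension $d$ and $N$ i.i.d.\ examples from any distribution on which the best error in the class is $\nu$. Given an oracle for weighted empirical risk minimization, we obtain the optimal agnostic and bounded-noise rates, up to logarithms, in polynomial time and with $O(\nu N+d\log^4N)$ expected updates. The algorithm makes one pass and keeps no unlabeled data.

In the worst case over classes and distributions, no rule that selects examples one at a time improves on the second result by more than logarithmic factors. Rules that ignore the label save essentially nothing.
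\end{abstract}

\section{Introduction}

Large training sets are commonly labeled by crowds, by heuristics, or by other models, and some of the resulting labels are wrong. A popular response is to leave the optimizer as it is and change the examples that reach it. Malach and Shalev-Shwartz \cite{MS17} described this as separating ``when to update'' from ``how to update''. Their rule keeps two predictors and accepts an example only if they disagree on it. For the perceptron, they bounded the number of updates under random label flips, and showed that the rule may stop at a poor classifier. They asked for guarantees beyond linear predictors, possibly relative to an oracle.

It helps to see why updating rarely and learning accurately are in tension. Without noise, a learner can discard every example it gets right. With noise, a list of mistakes is misleading. It shows where a competing predictor would gain, and hides where that predictor would lose. To compare the two, the learner must also keep correctly classified examples on which they disagree. Each competitor needs few such examples, but there are many competitors, and their disagreement regions may cover the whole space.

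We give two meta-algorithms that resolve this tension without distributional assumptions. Both treat ``how to update'' as a black box.

The first takes an online learner that reports probabilities. It pushes confident predictions toward certainty, and skips an example when it was certain of the observed label. On every sequence, it makes at most one more expected mistake than the base learner makes on the accepted examples. Up to an additive constant, it performs $2+\epsilon$ updates per expected mistake, for any fixed $\epsilon>0$ (Theorem~\ref{thm:online}). As a consequence, a base learner with regret $\sqrt{Dm}$ on all sequences of every length $m$ becomes a learner with regret $O(\sqrt{DL^*}+D)$, where $D\ge1$ and $L^*$ is the number of mistakes of the best competitor.

The second takes an oracle for weighted empirical risk minimization (ERM) over a binary class of VC dimension $d$, and runs on i.i.d.\ data. It uses the labels to learn which disagreements matter. This yields a predictor and a region, built from disagreement sets, whose mass is of the order of the best error $\nu$ plus a vanishing term. Outside the region, the predictor is on average almost as good as any member of the class. The algorithm then trains inside the region, selecting examples without looking at their labels, as in \cite{MS17}. It matches the rates of ERM on the whole stream up to logarithms, with $O(\nu N+d\log^4N)$ expected updates (Theorem~\ref{thm:iid}).

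Together with lower bounds, this determines the worst-case number of updates up to logarithms. For example, take the setting of \cite{MS17}: data in the unit ball, separated with margin $1$ by a vector with $\|w^*\|^2\le W$, and labels flipped with probability $\mu<1/2$. In unrestricted dimension and for $W\ge10$, reaching expected clean error $\epsilon\le1/4$ takes
\[
\tilde\Theta\left(W+\frac{\mu\,W}{(1-2\mu)^2\,\epsilon}\right)
\]
updates, if computation is not counted. For rules that ignore the label, the lower bound holds without the factor $\mu$ in the numerator. In particular, for any $\mu>0$, no per-example rule has both an accuracy-independent update bound and convergence to the optimum on all such distributions.

\section{Related Work}

Sample selection is widely used for training on noisy labels, for instance in co-teaching and its disagreement-based variant \cite{Han18,Yu19}. The theory closest to this paper comes from three areas: interactive learning, boosting, and online prediction.

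The closest work to Theorem~\ref{thm:iid} is that of Balcan and Hanneke \cite{BH12} on class-conditional queries. Their learner holds a free pool of unlabeled points and asks for a point with a given label inside a chosen subset. The agnostic rate $d\nu^2/\epsilon^2$, and the saving of a factor equal to the noise rate over active learning, already appear in their model. Their algorithms use the pool and run a halving procedure over a cover of the class, whose size can be exponential in $d$. Our learner has no pool, pays for every point it remembers, and runs in polynomial time given an ERM oracle. Their bounded-noise results improve when the disagreement coefficient is small, and ours do not. Our lower bounds for i.i.d.\ data adapt their reduction to active learning, and use standard hard instances \cite{Kaa06,HY15}.

The idea of isolating a region of mass $O(\nu)$ made of pairwise disagreements is due to Hanneke \cite{Han25}, who used it for agnostic active learning. Fast rates outside a disagreement region also appear in classification with abstention \cite{BZ21}. We need such a region to be found from few remembered examples, and to leave a residual error of order $d/N$ up to logarithms. This is the main technical step of the paper.

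Without noise, boosting by filtering \cite{Fre95} learns from a number of accepted examples that is polylogarithmic in $1/\epsilon$. The first stage of our second algorithm is a simple form of smooth boosting \cite{Ser03}. In the batch setting, agnostic boosting turns additive error guarantees into multiplicative ones through many calls to the base learner \cite{Fel10}. Theorem~\ref{thm:online} has a similar effect on arbitrary sequences, with a single copy of the base learner.

In the realizable mistake-bound model, one may always update on mistakes only \cite{Lit88}. With noise, deterministic weighted majority does the same, but loses a factor of at least two in the number of mistakes \cite{LW94}. Castro et al.\ \cite{CHE23} skip rounds of exponential weights while keeping its worst-case regret. Small-loss bounds have usually been proved for one algorithm at a time \cite{CFH97,AW98}, including in the oracle-efficient setting \cite{WHMA22}. Filmus et al.\ \cite{FHMM23} obtained the optimal small-loss bound for Littlestone classes from the worst-case bound, through a minimax characterization of the game. We do not know of an earlier efficient reduction that applies to every base learner. Its ingredients have precedents: prediction rules that are flat near $0$ and $1$ \cite{CFH97,AW98}, truncation of small probabilities \cite{LST18}, and tuning by betting \cite{OP16}.

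\section{Method}

Examples $(x_t,y_t)\in\X\times\Y$ arrive for $t=1,\dots,N$. A \emph{filtering learner} has a private random seed. Before round $t$ it fixes a set $F_t\subseteq\X\times\Y$, using only $t$, the seed, and the previously accepted examples with their arrival times. If $(x_t,y_t)\in F_t$, the example is accepted and we count one \emph{update}. Otherwise it is forgotten. The learner's predictors are computed from the same information as $F_t$. We write $T$ for the number of updates.

The learner is \emph{label-blind} if membership in $F_t$ never depends on $y$. The algorithm of \cite{MS17} is label-blind, and the perceptron is not. Rules that rank the examples of a mini-batch against each other are outside this model.

\subsection{An online base learner}

Here $\Y$ is any countable set. A base learner $A$ maps a finite sequence $S$ of examples and an instance $x$ to a distribution $A(S,x)$ over $\Y$. Let $L_A(S)$ be its expected number of mistakes when it processes $S$ in order.

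For a distribution $p$ and $\eta>0$, define $\mathrm{sharp}(p,\eta)$ as follows. If no label has probability above $1/2$, it equals $p$. Otherwise call that label the \emph{leader}, write its probability as $1-e$, and set
\[
e'=\begin{cases}0&\text{if } e\le\eta,\\ (e-\eta)/(1-2\eta)&\text{if } e>\eta.\end{cases}
\]
Give the leader probability $1-e'$, and scale the other probabilities proportionally so that they sum to $e'$. Since $e<1/2$, we have $0\le e'\le e$.

\begin{algorithm}[ht]
\caption{Sharpen and Filter}\label{alg:online}
\begin{algorithmic}
\STATE \textbf{input}: base learner $A$, parameter $v\in(0,1/2]$
\STATE $S\leftarrow$ empty sequence, \ $\eta\leftarrow v$
\FOR{$t=1,2,\dots,N$}
\STATE $p_t\leftarrow A(S,x_t)$, \ $q_t\leftarrow\mathrm{sharp}(p_t,\eta)$
\STATE predict a label drawn from $q_t$, receive $y_t$, and set $\ell_t=1-q_t(y_t)$
\IF{$\ell_t>0$}
\STATE append $(x_t,y_t)$ to $S$
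\STATE $\eta\leftarrow\eta\,\bigl(1+v(1-2\ell_t)\bigr)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:online} adds one number to the state of $A$. It updates when two draws from $q_t$ could disagree, or when $q_t$ is certain and wrong.

\subsection{An ERM base learner}

Many VC classes have no online learner with sublinear worst-case regret, so i.i.d.\ data calls for a different method. Let $\Y=\{\pm1\}$ and let $\Hc$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. The oracle receives examples with nonnegative weights and returns a member of $\Hc$ of least weighted error.

For $N\ge2$, put $J=\lceil\log_2N\rceil$. Split the stream into
\[
M=4J+J(J+1)(J+2)+1
\]
\emph{epochs} of $n=\lfloor N/M\rfloor$ examples each. If $n=0$, return any predictor. Otherwise set
\[
\kappa=\frac{C_0\,d\ln N}{n},\qquad \Lambda=300J^2\kappa,
\]
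where $C_0\ge2$ is an absolute constant fixed in Section~\ref{sec:iid}. Note that $\Lambda\ge\kappa\ge2^{-J}$.

Algorithm~\ref{alg:iid} first finds a pilot predictor $g$ whose error is of the order of the best error. For $h\in\Hc$, let
\[
B_h=\{x:h(x)\ne g(x)\}
\]
be its disagreement set with the pilot.

The procedure \textsc{Cover} (Algorithm~\ref{alg:cover}) collects disagreement sets that contain many mistakes of $g$. It charges each set for the correctly classified examples it contains, which are sampled at a rate $\pi$. The returned region is small enough that the next call can afford to double $\pi$. When $\pi$ reaches a constant, $g$ errs on a constant fraction of the surviving region. That region is set aside, and the process is repeated on the rest of the space.

\begin{algorithm}[ht]
\caption{Update by Learned Disagreement}\label{alg:iid}
\begin{algorithmic}
\STATE \textbf{input}: weighted ERM oracle for $\Hc$, and the numbers $d,N$
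\STATE \emph{Stage 1.} Let $\omega_1(x,y)=2^{-J}$ for all $(x,y)$.
\FOR{$i=1,\dots,4J$}
\STATE for one epoch, accept $(x,y)$ with probability $\omega_i(x,y)$
\STATE $h_i\leftarrow$ ERM on these examples
\STATE $\omega_{i+1}(x,y)\leftarrow\min\{1,4\omega_i(x,y)\}$ if $h_i(x)\ne y$, and $\omega_i(x,y)/2$ otherwise
\ENDFOR
\STATE $g\leftarrow$ majority vote of $h_1,\dots,h_{4J}$
\STATE \emph{Stage 2.} Let $R_0=\emptyset$.
\FOR{$i=1,\dots,J$}
\STATE $Z_0\leftarrow\X\setminus R_{i-1}$
\STATE $Z_{j+1}\leftarrow\textsc{Cover}(Z_j,\pi_j)$ for $j=0,\dots,J$, where $\pi_j=2^{j-J}/36$
\STATE $R_i\leftarrow R_{i-1}\cup Z_{J+1}$
\ENDFOR
\STATE \emph{Stage 3.} Draw $I\in\{1,\dots,J\}$ with $\prob[I=i]$ proportional to $2^i$.
\STATE for one epoch, accept $(x,y)$ if $x\in R_I$, and let $\hat h$ be the ERM on these examples
\STATE \textbf{output}: the predictor $f$ that equals $\hat h$ on $R_I$ and $g$ elsewhere
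\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Cover}(Z,\pi)$}\label{alg:cover}
\begin{algorithmic}
\STATE for one epoch, accept with probability $\pi$ each example with $x\in Z$ and $y=g(x)$
\STATE let $\hat P_-(U)$ be the number of these examples with $x\in U$, divided by $n$
\STATE define $c(h)=\Lambda+\hat P_-(B_h)$, and let $K\leftarrow\emptyset$
\FOR{$r=0,\dots,J$}
\STATE for one epoch, accept each example with $x\in Z\setminus K$ and $y\ne g(x)$
\STATE let $\hat P_r(U)$ be the number of these examples with $x\in U$, divided by $n$
\STATE $\theta_r\leftarrow(1+1/J)^r$
\WHILE{some $h\in\Hc$ has $\hat P_r(B_h\setminus K)>\theta_r\,c(h)$}
\STATE $K\leftarrow K\cup(B_h\cap Z)$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $K$
\end{algorithmic}
\end{algorithm}

The test in the while loop takes one oracle call. On an example that $g$ gets wrong, $x\in B_h$ means that $h$ is right. On an example that $g$ gets right, it means that $h$ is wrong. So maximizing $\hat P_r(B_h\setminus K)-\theta_r\hat P_-(B_h)$ is weighted ERM with weights $1$ and $\theta_r$. Each pass through the loop covers a new accepted example, so there are at most $n$ passes. The algorithm therefore runs in time polynomial in $N$, counting oracle calls and evaluations of returned predictors as single steps. It needs no information about the noise.

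\section{Theoretical analysis}

For each algorithm we bound the number of updates and the loss in accuracy. We then show that the bounds cannot be improved by much.

\subsection{Arbitrary sequences}

\begin{theorem}\label{thm:online}
Run Algorithm~\ref{alg:online} with any base learner $A$ and any $v\in(0,1/2]$ on any sequence. Let $S$ be the accepted subsequence, $T=|S|$, and let $L=\sum_{t=1}^N\ell_t$ be the expected number of mistakes on the whole sequence. Then
\[
L\le L_A(S)+1
\qquad\text{and}\qquad
(1-v)\,T\le 2L+\frac1v\ln\frac1v .
\]
In particular, $T\le4L+3$ when $v=1/2$.
\end{theorem}

\begin{proof}
Skipped rounds have $\ell_t=0$ and change nothing, so all sums below run over accepted rounds. Let $\eta_t$ be the value of $\eta$ at the start of round $t$, and put $z_t=1-2\ell_t\in[-1,1]$. We first show that every accepted round satisfies
\begin{equation}\label{eq:round}
\ell_t\le 1-p_t(y_t)-\eta_t z_t .
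\end{equation}
If there is no leader, then $\ell_t=1-p_t(y_t)\ge1/2$. Hence $z_t\le0$ and (\ref{eq:round}) holds.

If there is a leader, the definition of $e'$ gives $e-e'\le\eta_t(1-2e')$, with equality when $e'>0$. When $y_t$ is the leader, acceptance means $\ell_t=e'>0$, and (\ref{eq:round}) holds with equality. When $y_t$ is another label, $\ell_t\ge1-e'$, and therefore
\[
\ell_t-(1-p_t(y_t))=p_t(y_t)-q_t(y_t)\le e-e'\le\eta_t(1-2e')\le-\eta_tz_t .
\]
This proves (\ref{eq:round}).

The update of $\eta$ reads $\eta_tz_t=(\eta_{t+1}-\eta_t)/v$. Since $\eta$ starts at $v$ and stays positive, $\sum_t\eta_tz_t\ge-1$. Summing (\ref{eq:round}) gives the first claim.

Next, suppose that $\eta_t\ge1/2$ in an accepted round. Either there is no leader, or $q_t$ is a point mass and $\ell_t=1$. In both cases $z_t\le0$. So $\eta$ can increase only from below $1/2$, and it never exceeds $1$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
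\[
\ln\frac1v\ge\sum_t\ln(1+vz_t)\ge v(T-2L)-v^2T,
\]
which is the second claim.
\end{proof}

\subsection{Independent examples}\label{sec:iid}

Let the examples be drawn i.i.d.\ from any distribution $\tilde{\mathcal D}$ over $\X\times\{\pm1\}$. Write
\[
\err(f)=\prob[f(x)\ne y],\quad
\dist(f,h)=\prob[f(x)\ne h(x)],\quad
\nu=\inf_{h\in\Hc}\err(h).
\]

\begin{theorem}\label{thm:iid}
There is an absolute constant $C$ such that, for every binary class $\Hc$ of VC dimension at most $d$, every $\tilde{\mathcal D}$ and every $N\ge2$, Algorithm~\ref{alg:iid} satisfies
\[
\E[T]\le C\,(\nu N+d\log^4N).
\]
Moreover, with $\Delta=Cd\log^7N/N$, its output satisfies, for all $h\in\Hc$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:main}
\E[\err(f)]-\err(h)\le\lambda\,\E[\dist(f,h)]+\frac{\Delta}{\lambda}.
\end{equation}
\end{theorem}

Up to logarithms, (\ref{eq:main}) is the standard guarantee for ERM on all $N$ examples. If $n=0$, the theorem is trivial for large $C$, so we assume $n\ge1$.

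We use the relative deviation bound of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05}. Suppose a class of events has at most $e^{b}$ traces on any $2n$ points, and let $a=4(b+\ln(8/\delta))/n$. Then, with probability at least $1-\delta$ over $n$ i.i.d.\ draws, every event $E$ in the class satisfies
\[
|P(E)-\hat P(E)|\le\sqrt{a\max\{P(E),\hat P(E)\}},
\]
where $\hat P$ is the empirical measure. Solving for $\hat P(E)$ bounds the left side by $\sqrt{aP(E)}+a$, and hence by $\lambda P(E)+2a/\lambda$ for all $\lambda\in(0,1]$.

Regard the acceptance coin as part of the example. Each epoch then has an acceptance event $F$, fixed before the epoch starts. Say that an event has \emph{complexity} $k\ge1$ if it has the form
\[
\bigl(F\cap(G_1\cup\dots\cup G_l)\bigr)\setminus(G_{l+1}\cup\dots\cup G_k),\qquad 1\le l\le k .
\]
Here each $G_i$ comes from some $h\in\Hc$. It is $\{h(x)\ne y\}$ in Stages 1 and 3, and $\{x\in B_h\}$ in Stage 2. By Sauer's lemma, the events of complexity $k$ have at most $k(2n+1)^{dk}$ traces on $2n$ points.

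Apply the deviation bound with $\delta=2^{-k}N^{-2}$ for each $k$. For a large enough $C_0$, with conditional probability at least $1-N^{-2}$, all events $E$ of every complexity $k$ satisfy
\begin{equation}\label{eq:dev}
|P(E)-\hat P(E)|\le\lambda P(E)+k\kappa/\lambda\qquad\text{for all }\lambda\in(0,1].
\end{equation}
We then call the epoch \emph{good}. Taking $\lambda=1/2$ gives
\begin{equation}\label{eq:half}
P(E)\le2\hat P(E)+4k\kappa,\qquad \hat P(E)\le\tfrac32P(E)+2k\kappa .
\end{equation}
Since $M\le N$, all epochs are good with probability at least $1-1/N$.

For $U\subseteq\X$, define
\[
P_+(U)=\prob[x\in U,\ y\ne g(x)],\qquad P_-(U)=\prob[x\in U,\ y=g(x)].
\]
The difficulty in analyzing \textsc{Cover} is overfitting. A union of many sets may cover the sampled points of some $B_h$ and miss most of its mass. Fresh samples and slowly rising thresholds deal with this. The number of added sets halves in each iteration, so the last iteration adds nothing and serves as a test on fresh data.

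\begin{lemma}\label{lem:cover}
If all epochs of $\textsc{Cover}(Z,\pi)$ are good, then its output $K\subseteq Z$ satisfies
\begin{align}
\pi P_-(K)&\le4P_+(K),\label{eq:small}\\
P_+\bigl((B_h\cap Z)\setminus K\bigr)&\le9\pi P_-(B_h\cap Z)+7\Lambda\qquad\text{for all }h\in\Hc.\label{eq:covers}
\end{align}
\end{lemma}

\begin{proof}
Let $K_r$ be the value of $K$ after iteration $r$, with $K_{-1}=\emptyset$, and let $U_r=K_r\setminus K_{r-1}$. Let $k_r$ be the number of sets added in iteration $r$, and let $c_r\ge k_r\Lambda$ be the sum of their costs $c(h)$. Note that $1\le\theta_r<3$. The newly covered parts of these sets are disjoint, so
\begin{equation}\label{eq:gain}
\hat P_r(U_r)\ge\theta_rc_r .
\end{equation}

We claim that $k_{r+1}\le k_r/2$ for $0\le r<J$. Assume $k_{r+1}\ge1$, and write $U=U_{r+1}$, $c=c_{r+1}$ and $k=k_r+k_{r+1}$. When iteration $r$ ended, every $h$ had $\hat P_r(B_h\setminus K_r)\le\theta_rc(h)$. Summing over the sets added in iteration $r+1$ gives $\hat P_r(U)\le\theta_rc$.

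The event $\{x\in U,\ y\ne g(x)\}$ has complexity $k$ in the epoch of iteration $r$, and complexity $k_{r+1}\le k$ in the next epoch. By (\ref{eq:half}), $P_+(U)\le6c+4k\kappa$. Now use (\ref{eq:gain}), and apply (\ref{eq:dev}) in both epochs with $\lambda=1/(24J)$:
\begin{align*}
\frac cJ\le(\theta_{r+1}-\theta_r)c
&\le\hat P_{r+1}(U)-\hat P_r(U)\\
&\le\frac{P_+(U)}{12J}+48Jk\kappa
\le\frac c{2J}+49Jk\kappa .
\end{align*}
Thus $k_{r+1}\Lambda\le c\le98J^2k\kappa\le k\Lambda/3$, which proves the claim.

Each set added in iteration $0$ covers new empirical mass greater than $\Lambda$, so $k_0<1/\Lambda\le2^J$. Hence $k_J=0$ and $K=K_{J-1}$. In the last epoch, the event $\{x\in(B_h\cap Z)\setminus K,\ y\ne g(x)\}$ therefore has complexity $1$. By (\ref{eq:half}) and the stopping condition,
\[
P_+\bigl((B_h\cap Z)\setminus K\bigr)\le6c(h)+4\kappa .
\]
In the first epoch, (\ref{eq:half}) gives $c(h)\le\Lambda+\frac32\pi P_-(B_h\cap Z)+2\kappa$. Since $16\kappa\le\Lambda$, we obtain (\ref{eq:covers}).

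For (\ref{eq:small}), combine (\ref{eq:gain}) and (\ref{eq:half}):
\[
c_r\le\tfrac32P_+(U_r)+2k_r\kappa\le\tfrac32P_+(U_r)+c_r/4 .
\]
So $\sum_rc_r\le2P_+(K)$. If no set was added, (\ref{eq:small}) is trivial. Otherwise apply (\ref{eq:half}) in the first epoch, with complexity $\sum_rk_r$:
\[
\pi P_-(K)\le2\hat P_-(K)+4\kappa\sum_rk_r\le2\sum_rc_r\le4P_+(K).
\]
The middle step uses the definition of $c(h)$ and $2\kappa\le\Lambda$.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm:iid}.}
We analyze each stage assuming that its epochs and all earlier ones are good. Put $\beta=3\nu+8\kappa$.

\emph{Stage 1.} Here expectations are over a fresh example. In epoch $i$, let $E_h$ be the event that the example is accepted and $h$ errs on it. By (\ref{eq:half}) and the choice of $h_i$, every $h\in\Hc$ satisfies
\[
P(E_{h_i})\le2\hat P(E_h)+4\kappa\le3P(E_h)+8\kappa .
\]
Since $P(E_h)\le\err(h)$, this gives $P(E_{h_i})\le\beta$. Therefore $\E[\omega_{i+1}]\le\frac12\E[\omega_i]+4\beta$, and by induction $\E[\omega_i]\le8\beta$ for all $i$.

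Fix an example on which $g$ errs. At least $2J$ of the $h_i$ err on it. Let $m$ be the number of indices $i\le4J$ with $\omega_{i+1}=1$. Each error raises $\log_2\omega$ by $2$, except that the cap may remove up to $2$ in those $m$ steps. Each correct prediction lowers it by $1$. Hence
\[
0\ge\log_2\omega_{4J+1}\ge-J+4J-2J-2m,
\]
so $m\ge J/2$. It follows that
\begin{equation}\label{eq:pilot}
P_+(\X)=\err(g)\le\frac2J\sum_{i=1}^{4J}\E[\omega_{i+1}]\le64\beta .
\end{equation}

\emph{Stage 2.} Fix $h\in\Hc$, and let $a_i=P_+(B_h\setminus R_i)$ and $b_i=P_-(B_h\setminus R_i)$. The error of $g$ outside $R_i$ exceeds that of $h$ by exactly $a_i-b_i$.

In iteration $i$, the sets $Z_j\setminus Z_{j+1}$ for $j=0,\dots,J$ partition $\X\setminus R_i$, and every $Z_j$ lies in $\X\setminus R_{i-1}$. Summing (\ref{eq:covers}) and using $9\sum_j\pi_j\le1/2$, we get
\[
a_i\le\tfrac12b_{i-1}+\xi,\qquad\text{where }\xi=7(J+1)\Lambda .
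\]
Thus $2^i(a_i-b_i)\le2^{i-1}b_{i-1}-2^ib_i+2^i\xi$, and the sum over $i$ telescopes. Since $b_0\le1$ and $\sum_{i=1}^J2^i\ge N$, averaging over $I$ gives
\begin{equation}\label{eq:outside}
\E_I[a_I-b_I]\le\xi+1/N .
\end{equation}

\emph{Stage 3.} Let $E_1$ be the event that $x\in R_I$, $\hat h$ is wrong and $h$ is right. Let $E_2$ be the same event with $\hat h$ and $h$ exchanged. Both have complexity $2$, and $\hat P(E_1)\le\hat P(E_2)$. By (\ref{eq:dev}), the error of $f$ inside $R_I$ exceeds that of $h$ by
\[
P(E_1)-P(E_2)\le\lambda\bigl(P(E_1)+P(E_2)\bigr)+4\kappa/\lambda\le\lambda\,\dist(f,h)+4\kappa/\lambda .
\]
Add (\ref{eq:outside}) and take expectations. The index $I$ is independent of Stages 1 and 2, and epochs that are not good contribute $O(1/N)$. Since $\kappa=O(d\log^4N/N)$ and $\xi=O(d\log^7N/N)$, we obtain (\ref{eq:main}).

\emph{Updates.} We show that each epoch has acceptance probability $O(\beta)$, provided the earlier epochs are good.
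\begin{itemize}
\item In Stage 1 it is $\E[\omega_i]\le8\beta$.
\item In an epoch of \textsc{Cover} that collects mistakes, it is at most $64\beta$ by (\ref{eq:pilot}).
\item In the first epoch of $\textsc{Cover}(Z_j,\pi_j)$ it is $\pi_jP_-(Z_j)$. For $j=0$ this is at most $2^{-J}\le\beta$. For $j\ge1$ it equals $2\pi_{j-1}P_-(Z_j)$, which is at most $8P_+(Z_j)$ by (\ref{eq:small}).
\item In Stage 3 it is at most $P_+(R_J)+P_-(R_J)$. The set $R_J$ is a disjoint union of outputs of \textsc{Cover} with $\pi=1/36$. By (\ref{eq:small}), this sum is at most $145P_+(R_J)$.
\end{itemize}
Epochs that are not good add at most $N\cdot(1/N)$ to $\E[T]$. Hence $\E[T]=O(\beta N+1)=O(\nu N+d\log^4N)$.
\end{proof}

\subsection{Lower bounds}

Could a more careful filter make far fewer updates? Under noise, whenever a filter would accept one of the two labels of an instance, it does accept with probability at least $\mu$. So a learner that rarely updates is also an active learner that rarely queries, as observed for class-conditional queries in \cite{BH12}. This leads to the next lemma, which is proved in Appendix~\ref{app:proofs}.

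Let $\Hc_d$ be the class of functions $\mathbb N\to\{\pm1\}$ that are positive on at most $d$ points. Its VC dimension is $d$.

\begin{lemma}\label{lem:lower}
Let $0<\epsilon\le1/4$. Consider a filtering learner with any finite horizon. It may be given the marginal distribution and the entire unlabeled stream in advance.
\begin{enumerate}
\item[(a)] Let labels be flipped with probability $\mu\in[0,1/2)$. Suppose that $\E[\dist(f,h^*)]\le\epsilon$ for every finitely supported marginal and every target $h^*\in\Hc_d$. Then on some such instance
\[
\E[T]\ge\max\left\{\frac d4,\ \frac{\mu\,d}{256(1-2\mu)^2\epsilon}\right\}.
\]
If the learner is label-blind, then on some instance $\E[T]\ge d/(256(1-2\mu)^2\epsilon)$.
\item[(b)] Let $4\epsilon\le\nu\le1/2$. Suppose that the expected excess error over $\Hc_d$ is at most $\epsilon$ on every distribution whose best error is at most $\nu$. Then on some such distribution $\E[T]\ge d\nu^2/(512\epsilon^2)$.
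\end{enumerate}
\end{lemma}

The leading constant of Theorem~\ref{thm:online} is also the best possible. This too is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:two}
Let $0<c<2$ and $C\ge0$. No transformation of binary online learners guarantees, for every base learner $A$ and every sequence, that its expected number of mistakes $L$ satisfies $L\le L_A(S)+C$ for some subsequence $S$ with $|S|\le cL+C$.
\end{lemma}

\section{Applications}

\subsection{The number of updates needed for learning}

\begin{corollary}\label{cor:tight}
Let $0<\epsilon\le1/4$. The following expected numbers of updates are sufficient, and are necessary in the worst case over classes and distributions. They hold up to factors polylogarithmic in $d$ (or $W$), $1/\epsilon$ and $1/(1-2\mu)$.
\begin{enumerate}
\item[(a)] For binary classes of VC dimension $d$, best error at most $\nu\le1/2$, and expected excess error $\epsilon$:
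\[
d+d\,\nu^2/\epsilon^2 .
\]
\item[(b)] For binary classes of VC dimension $d$, a target $h^*\in\Hc$ whose labels are flipped with probabilities $\mu(x)\le\mu<1/2$, and $\E[\dist(f,h^*)]\le\epsilon$:
\[
d+\frac{\mu\,d}{(1-2\mu)^2\epsilon}.
\]
\item[(c)] For instances in the unit ball of unrestricted dimension, separated with margin $1$ by some $w^*$ with $\|w^*\|^2\le W$, where $W\ge10$ is known, and with the noise and goal of (b): the bound of (b) with $W$ in place of $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $\dist(f,h)\le\err(f)+\err(h)$ in (\ref{eq:main}). For $\lambda\le1/2$, the expected excess error is then at most $4\lambda\nu+2\Delta/\lambda$. The best $\lambda$ gives $O(\sqrt{\nu\Delta}+\Delta)$, so $N=\tilde O(d(\nu+\epsilon)/\epsilon^2)$ suffices.

For (b), we have $\nu\le\mu$ and $\err(f)-\err(h^*)\ge(1-2\mu)\dist(f,h^*)$. Taking $\lambda=(1-2\mu)/2$ gives $\E[\dist(f,h^*)]\le4\Delta/(1-2\mu)^2$, so $N=\tilde O(d/((1-2\mu)^2\epsilon))$ suffices. In both cases Theorem~\ref{thm:iid} gives the stated number of updates. Lemma~\ref{lem:lower} gives the lower bounds, with the term $d$ in (a) coming from the case $\mu=0$.

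For (c), a random Gaussian projection to $k$ dimensions changes the inner product of two fixed vectors in the unit ball by at least $\gamma\le1$ with probability at most $4e^{-\Omega(\gamma^2k)}$ \cite{AV06}. Take $\gamma=W^{-1/2}$ and $k=O(W\log N)$, and let $\Hc$ be the halfspaces of the projected space. The projection of $w^*$ defines some $h\in\Hc$ with $\E[\dist(h,h^*)]\le1/N$. Hence $\E[\nu]\le\mu+1/N$, and (\ref{eq:main}) holds for $h^*$ with an extra term $2/N$. The argument for (b) now applies.

For the lower bound in (c), map the point $j\ge1$ to $(e_0+e_j)/\sqrt2$, where the $e_j$ are orthonormal. The member of $\Hc_d$ that is positive on a set $U$ is realized with margin $1$ by
\[
w^*=\sqrt2\Bigl(2\sum_{j\in U}e_j-e_0\Bigr),\qquad \|w^*\|^2\le8d+2\le10d .
\]
Apply Lemma~\ref{lem:lower} with $d=\lfloor W/10\rfloor$.
\end{proof}

\subsection{Small-loss regret from worst-case regret}

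For a sequence $S$, let $L^*(S)$ be the least number of mistakes made on $S$ by a member of a comparison class. Write $L^*$ for its value on the whole stream.

\begin{corollary}\label{cor:small}
Suppose that $L_A(S)\le L^*(S)+\rho(|S|)$ for every finite sequence $S$, where $\rho$ is nondecreasing. Then Algorithm~\ref{alg:online} with $v=1/2$ satisfies
\[
L\le L^*+1+\rho(4L+3).
\]
If $\rho(m)=\sqrt{Dm}$ with $D\ge1$, then
\[
L\le L^*+2\sqrt{D(L^*+2)}+4D+1\qquad\text{and}\qquad T=O(L^*+D).
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:online}, since $L^*(S)\le L^*$. For the second, $u=L+1$ satisfies $u\le L^*+2+2\sqrt{Du}$. Hence $\sqrt u\le\sqrt D+\sqrt{D+L^*+2}$. Squaring gives the bound on $L$, and $T\le4L+3$ gives the bound on $T$.
\end{proof}

For binary labels, it is enough to be able to sample from $A$. If $m$ updates precede round $t$, estimate $p_t$ from $\lceil(m+1)\ln(4t^2/\delta)\rceil$ independent runs of $A$ on the accepted examples and $x_t$. By Hoeffding's inequality, with probability at least $1-\delta$, every estimate is within $1/\sqrt{m+1}$ of the true probability. The proof of Theorem~\ref{thm:online} applies to the estimates, so the only change is an extra $2\sqrt m$ in $\rho(m)$.

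We give two examples. In both, the doubling trick removes the need to know the horizon.

Binary classes of Littlestone dimension $d$ have worst-case regret $O(\sqrt{dm})$ \cite{ABD21}. Corollary~\ref{cor:small} recovers the regret bound $O(\sqrt{dL^*}+d)$ of \cite{FHMM23}, and shows that it can be attained while remembering only $O(L^*+d)$ examples.

Binary classes of VC dimension $d$ on a finite domain $\X$ have an oracle-efficient learner with regret $O(\sqrt{Dm})$, where $D=\sqrt{d|\X|}$ \cite{HHSY22}. We obtain an oracle-efficient learner with $L-L^*=O(\sqrt{DL^*}+D)$, with probability at least $1-\delta$, on sequences of any length.

\section{Discussion}

A good choice of ``when to update'' lets a learner forget all but a number of examples proportional to the number of wrong labels, plus a complexity term. For online learners this preserves worst-case regret bounds up to one mistake, and often improves them. For ERM it costs logarithmic factors in the rates. In the worst case, the saving requires the filter to look at labels, and it cannot be made much larger.

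These guarantees concern the two algorithms given here. We do not prove convergence of the original rule of \cite{MS17}. Theorem~\ref{thm:iid} is efficient only relative to an exact weighted ERM oracle, which is hard to implement for many classes, including halfspaces.

Several questions remain. One is whether the logarithms in Theorem~\ref{thm:iid} can be removed. Another is whether a filter with no unlabeled pool can be optimal for each class and distribution separately. A third is how much is gained by comparing the examples within a mini-batch, which our lower bound does not cover.

\clearpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}\textbf{of Lemma~\ref{lem:lower}.}
Call round $t$ a \emph{query} if $F_t$ contains $(x_t,y)$ for at least one label $y$, and let $Q$ be the number of queries. In any other round, the label has no effect on the learner. By induction, whether a round is a query depends only on the seed, the unlabeled stream, and the labels of earlier queries. The output depends only on the seed, the unlabeled stream, and all queried labels.

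Given the target, the past and $x_t$, each label has probability at least $\mu$. Hence
\begin{equation}\label{eq:query}
\E[T]\ge\mu\,\E[Q],
\end{equation}
and $T=Q$ for a label-blind learner.

Take the uniform marginal on $d$ blocks of $s$ points each. Draw the target independently in each block. With probability $1/2$ the block is all negative. Otherwise it has one positive point, chosen uniformly.

Fix block $i$. Let $\E_0$ denote expectation given that the block is all negative, and $\E_j$ expectation given that its positive point is $j$. Let $Q_{ij}$ count the queries to that point, and put $Q_i=\sum_jQ_{ij}$. Consider the transcript consisting of the seed, the unlabeled stream, the targets in the other blocks, and the queried labels. Let $\TV_j$ be the total variation distance between its laws under the two conditions. We claim that
\begin{equation}\label{eq:tv}
\TV_j\le2(1-2\mu)\sqrt{\E_0[Q_{ij}]} .
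\end{equation}
If $\mu\le1/4$, couple the two runs until $j$ is first queried. This gives $\TV_j\le\min\{1,\E_0[Q_{ij}]\}\le\sqrt{\E_0[Q_{ij}]}$, which implies (\ref{eq:tv}). If $\mu\ge1/4$, each query to $j$ contributes at most
\[
\frac{(1-2\mu)^2}{\mu(1-\mu)}\le\frac{16}3(1-2\mu)^2
\]
to the Kullback--Leibler divergence, and other queries contribute nothing. The chain rule and Pinsker's inequality give (\ref{eq:tv}).

Let $\alpha_j$ be the indicator that the output is positive at $j$. The expected number of misclassified points in block $i$ is at least
\begin{align*}
\frac12\sum_j\E_0[\alpha_j]+\frac1{2s}\sum_j\bigl(1-\E_j[\alpha_j]\bigr)
&\ge\frac12-\frac1{2s}\sum_j\TV_j\\
&\ge\frac12-(1-2\mu)\sqrt{2\,\E[Q_i]/s}.
\end{align*}
The last step uses (\ref{eq:tv}), concavity, and $\E_0[Q_i]\le2\E[Q_i]$. Averaging over the blocks, the expected fraction of misclassified points is at least
\[
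\frac1s\left(\frac12-(1-2\mu)\sqrt{\frac{2\,\E[Q]}{ds}}\right).
\]
If this fraction is at most $1/(4s)$, then
\begin{equation}\label{eq:many}
\E[Q]\ge\frac{ds}{32(1-2\mu)^2}.
\end{equation}

For (a), take $s=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Then (\ref{eq:query}) and (\ref{eq:many}) give both bounds that involve $\epsilon$, on average over the target and hence for some target.

For the bound $d/4$, take $s=1$. A point that is never queried is misclassified with conditional probability $1/2$, so at least $d/2$ distinct points are queried in expectation. The label of the first query to a point is uniform given the past, so that query is accepted with probability at least $1/2$. Hence $\E[T]\ge d/4$.

For (b), take $s=1$ and $1-2\mu=2\epsilon/\nu$, so that $\mu\ge1/4$. Give the $d$ points total mass $2\nu$, and put the remaining mass on one extra point whose label is always negative. The best error is $2\nu\mu\le\nu$. Queries to the extra point reveal nothing about the target, so we leave them out of $Q$.

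The excess error is at least $2\nu(1-2\mu)=4\epsilon$ times the fraction of the $d$ points that are misclassified. That fraction therefore has expectation at most $1/4$. Now (\ref{eq:query}) and (\ref{eq:many}) give $\E[T]\ge d\nu^2/(512\epsilon^2)$.
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lem:two}.}
Let the comparison class consist of the two constant predictors. Let $a_*$ be the infimum of all $a$ for which some learner has regret at most $a\sqrt m+O(1)$ on all sequences of every length $m$. Exponential weights shows that $a_*<\infty$. On uniformly random labels, every learner makes $m/2$ mistakes in expectation, while the better constant makes $m/2-\Omega(\sqrt m)$. So $a_*>0$.

Suppose the transformation exists, and apply it to a learner with constant $a$. On a sequence of length $N$, the new learner has
\[
L\le L^*+a\sqrt{|S|}+O(1)\le N/2+O(\sqrt N).
\]
Thus $|S|\le cN/2+O(\sqrt N)$, and so $\sqrt{|S|}\le\sqrt{cN/2}+O(1)$. The regret of the new learner is then at most $a\sqrt{c/2}\,\sqrt N+O(1)$. Letting $a$ decrease to $a_*$ gives $a_*\le a_*\sqrt{c/2}$, which is impossible for $c<2$.
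\end{proof}

\end{document}
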